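# How Far Can a Better Basis Take Conditional Transformation Models? Sharp Bias Bounds for Conditional Rank-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional rank-rank regression (CRRR) measures within-group intergenerational persistence from estimated conditional ranks. Wang, Feng and Wang (2026) replace distribution regression (DR) by a transformation model that is monotone by design: it combines $J$ increasing functions of the outcome with nonnegative, covariate-dependent weights. We determine what this design costs. For every $J$ we construct a correctly specified probit DR with $O(\log 2J)$ binary covariates and pairwise interactions. On it, every such model, with any basis and any network, has excess log loss at least $c$, rank error at least $c/J$ and, under some copula, plug-in slope bias at least $c/J$. Under a moment bound on the density, linear splines attain the order $1/J$. With a normal link and weights of either sign, $O(\log^2 2J)$ functions represent the example exactly. A second example, with four-way interactions, has a positive slope of order $1/J$. Yet every model whose log-likelihood is nearly as high as that of a covariate-free normal reports a negative slope. Along these laws, such fits with $J=o(\sqrt n)$ do not give root-$n$ plug-in estimates, while least-squares DR attains that rate up to logarithms.

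## 1 Introduction

How strongly a child's economic position depends on a parent's is commonly summarized by regressing one rank on the other (Chetty et al., 2014). To measure persistence within groups, Chernozhukov et al. (2024) use ranks conditional on covariates. They estimate these ranks by DR (Foresi and Peracchi, 1995), which fits a binary regression at each threshold. The fitted distribution function need not be monotone, and may have to be rearranged afterwards.

Wang, Feng and Wang (2026), henceforth WFW, use a deep conditional transformation model (DCTM) instead (Hothorn et al., 2014; Baumann et al., 2021). A network outputs ordered coefficients for a Bernstein basis of order $J$, so every fit is monotone. Their theory holds $J$ fixed and assumes correct specification. They note that $J$ must grow to remove approximation bias, but give no rate. One might hope that a larger network, or a better or learned basis, would let a small $J$ do whatever DR can do. We show that it cannot.

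The obstruction is related to nonnegative rank (Yannakakis, 1991). Low-rank matrices can have very large nonnegative rank (Fiorini et al., 2015; Kwan, Sauermann and Zhao, 2022). Fawzi (2021) treats the shifted squared inner products that appear in our first example, and Loconte et al. (2024) apply such separations to mixture models. These bounds concern exact factorizations, so they do not bound a bias. We need an average-case bound that passes through a nonlinear link, applies to likelihood-based fits, and loses only a constant factor in $J$. We know of no earlier lower bound for transformation models that holds for every basis.

Several ideas in the proofs are borrowed. That an inner product resembles a mixture of shifted normals on a large product set goes back to Chakrabarti and Regev (2012). Testing nonnegative rank-one terms against one function is the hyperplane separation method (see Rothvoss, 2017). Our moment argument follows dependent random choice (Fox and Sudakov, 2011). The $J^{-1/2}$ resolution of positive Bernstein expansions is classical (Lorentz, 1963).

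The paper makes three contributions.

1. **A sharp limit for every basis.** On pairwise probit DR models with at least $C\log(2J)$ binary covariates and a bounded density moment, the best worst-case slope bias is of order $1/J$. Neither the logarithmic number of covariates nor, for the normal link, the interaction order can be lowered.
2. **Likelihood does not protect the slope.** On one joint law with four-way interactions, every model that passes a weak likelihood benchmark gets the sign of the slope wrong.
3. **Required growth of $J$.** For uniform root-$n$ plug-in estimation on these classes, such models need $J\gtrsim\sqrt n$. Roughly accurate Bernstein fits with a fixed normalization need $J\gtrsim n$.

Section 2 defines the models and Section 3 constructs the examples. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Basic Concepts

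We use the following notation.

- $Y$ and $W$ are the child's and the parent's outcomes. The covariate $X$ has the uniform law $\nu$ on $\mathcal X=\{-1,1\}^p$.
- $F(y\mid x)$ and $f(y\mid x)$ are the conditional CDF and density of $Y$, and $P$ is the law of $(Y,X)$.
- $\Phi$ and $\phi$ are the standard normal CDF and density, and $G\sim N(0,1)$.

### 2.1 Conditional Rank-Rank Regression

Let $U=F(Y\mid X)$ and $V=F_{W\mid X}(W\mid X)$. A fitted function $\tilde F$ gives the rank $\tilde U=\tilde F(Y\mid X)$ and the population slope
$$\rho(\tilde F)=12\,\mathbb E[\tilde U(V-\tfrac12)].$$
The target is $\rho_C=\rho(F)$, and
$$|\rho(\tilde F)-\rho_C|\le 6\,\mathbb E|\tilde U-U|.\tag{1}$$

A *regular extension* of $P$ is a law of $(Y,W,X)$ in which $W$ is standard normal and independent of $X$, and every conditional copula density lies in $[1/2,3/2]$. Under a regular extension, the parent's rank is easy to estimate.

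### 2.2 Distribution Regression

Let $\mathcal D_d(p,L)$ be the class of probit DR models with interactions of order at most $d$,
$$F(y\mid x)=\Phi\Big(\sum_{|A|\le d}\beta_A(y)\prod_{l\in A}x_l\Big),$$
whose densities are continuous, positive, and satisfy
$$\mathbb E\int \frac{f(y\mid X)^2}{\phi(y)}\,dy\le L.\tag{2}$$
The number of regressors is $r=\sum_{l\le d}\binom pl$.

### 2.3 Ordered Transformation Models

Fix a link CDF $\Lambda$. The class $\mathcal O_J$ of *ordered models of width $J$* consists of all functions
$$\tilde F(y\mid x)=\Lambda(\tilde T(y,x)),\qquad \tilde T(y,x)=\Delta_0(x)+\sum_{j=1}^J\Delta_j(x)I_j(y),\qquad \Delta_1,\dots,\Delta_J\ge0.\tag{3}$$
The $I_j$ are arbitrary nondecreasing, right-continuous, real functions. The $\Delta_j$ are otherwise arbitrary, so the network is unrestricted. Both may be chosen with knowledge of the true law.

The continuous model of WFW has $\Lambda=\Phi$ and
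$$I_j(y)=\sum_{k\ge j}\binom Jk u^k(1-u)^{J-k},\qquad u=\frac1{1+e^{-(y-m)/s}}.\tag{4}$$
Their discrete model has a logistic link and step functions $I_j$.

Write $\tilde P(dy,dx)=\tilde F(dy\mid x)\nu(dx)$. Any missing mass is placed at $y=\pm\infty$; there is always some under (4), because $\tilde T$ is then bounded. Let $\tilde f$ be the almost-everywhere derivative of $\tilde F$ in $y$.

## 3 Model Construction

Fix a smooth, nonzero function $b:\mathbb R\to[0,1/2]$ supported in $(0,1)$. Put $b_1=\int b$ and $b_2=\int b^2$.

### 3.1 Profiles

A *profile* consists of a polynomial $M\ge0$ with $\mathbb EM(G)=1$ and a Lipschitz function $\psi:\mathbb R\to[-1,1]$ such that
$$\sup_{\xi\in\mathbb R}\mathbb E\psi(G+\xi)\le0,\qquad 
\gamma:=\{\Phi(1)-\tfrac12\}\big\{b_1\mathbb E\psi(G)+b_2\mathbb E[\psi(G)(M(G)-1)]\big\}>0.\tag{5}$$
Thus $\psi$ detects a tilt of the normal law that no mixture of shifts can imitate. We use two profiles.

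**Quadratic profile.** Take $M(z)=z^2$ and $\psi(z)=-\frac12(\cos tz+e^{-t^2/2})$, with $t^2=4b_1/b_2$. Then
$$\mathbb E\psi(G+\xi)=-\tfrac12e^{-t^2/2}(1+\cos t\xi),\qquad \mathbb E[\psi(G)(G^2-1)]=\tfrac12t^2e^{-t^2/2},$$
so (5) holds.

**Quartic profile.** For $R\ge2$ take
$$M(z)=\frac{(1-z^2/R^2)^2}{1-2R^{-2}+3R^{-4}},\qquad \psi(z)=M(z)\mathbb I\{|z|\le R\}-1.$$
The function $\psi$ is Lipschitz, even and nonincreasing in $|z|$, with values in $[-1,1/2]$. Hence $\mathbb E\psi(G+\xi)\le\mathbb E\psi(G)\le0$. Put
$$g(z)=\{1+M(z)\}M(z)\mathbb I\{|z|>R\},\qquad \zeta=\mathbb Eg(G).$$
Then $\mathbb E\psi(G)\ge-\zeta$ and $\mathbb E[\psi(G)(M(G)-1)]\ge\operatorname{Var}M(G)-\zeta$. As $R\to\infty$, we have $\operatorname{Var}M(G)\sim8R^{-4}$ and $\zeta=O(e^{-R^2/4})$. We fix $R$ so large that $\gamma>0$ and $\zeta\le\gamma/100$.

### 3.2 The Conditional Distribution

Divide $(0,1]$ into cells $C_i=((i-1)/N,i/N]$. Given $a_1,\dots,a_N\in\mathbb R^p$, put $z_i(x)=\langle a_i,x\rangle$ and define
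$$T(y,x)=y+\sum_{i=1}^N\{M(z_i(x))-1\}\int_{-\infty}^yb(Nt-i+1)\,dt,\qquad F=\Phi(T).\tag{6}$$
The index $T$ is a polynomial in $x$ of degree at most $\deg M$, and $\partial_yT\ge1/2$. The associated test function is
$$\Psi(y,x)=\sum_{i=1}^Nb(Ny-i+1)\,\psi(z_i(x)),\qquad |\Psi|\le\tfrac12.$$

## 4 Approximation and Asymptotic Theory

**Assumption 1.** The link $\Lambda$ has a continuous, strictly positive density on $\mathbb R$.

Constants $c,C>0$ depend only on $\Lambda$ and on the fixed choices in Section 3. For $B\subset(0,1]\times\mathcal X$, let $|B|$ be its measure under the product of Lebesgue measure and $\nu$.

**Lemma 1 (Choice of vectors).** Fix either profile and $\varepsilon\in(0,1/2)$. There are $\kappa,A>0$ such that, for all large $N$ and all $p\ge\lceil A\log N\rceil$, the vectors $a_i$ can be chosen with the following properties.

(a) If $\psi(z_i(x))$ has average greater than $\varepsilon$ over a nonempty set $S\times D\subset\{1,\dots,N\}\times\mathcal X$, then
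$$\nu(D)\le\frac4\varepsilon\big(e^{-\kappa|S|}+N^{-1}\big).$$

(b) $\sup_{y,x}|T(y,x)-y|\le N^{-1/3}$, and $F\in\mathcal D_{\deg M}(p,L_0)$ for an absolute constant $L_0$.

(c) $|\int\Psi\,dP-\gamma|\le\varepsilon$. For the quartic profile, also $N^{-1}\sum_i\mathbb Eg(z_i(X))\le\zeta+\varepsilon$.

The next lemma says that an ordered model can correlate with $\Psi$ only by putting mass on a small set.

**Lemma 2 (Structure of ordered models).** Let Assumption 1 hold, and fix either profile and $\varepsilon\in(0,1/2)$. There are arbitrarily large integers $K$ with the following property. For every $J\geq1$, take $N=KJ$ and the vectors of Lemma 1. Then each $\tilde F\in\mathcal O_J$ admits a union $B$ of sets $C_i\times\{x\}$, and a measure $0\le\mu\le\tilde P$ concentrated on $B$, such that
$$|B|\le2\varepsilon,\qquad\int\Psi\,d(\tilde P-\mu)\le4\varepsilon.$$

**Lemma 3 (Test functions are slopes).** Let $f$ be continuous and positive. Let $\Xi(y,x)$ be continuously differentiable in $y$, vanish at $y=\pm\infty$, and satisfy $|\partial_y\Xi|\le\ell f$ for some $\ell>0$. Then there is a regular extension under which
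$$\rho(\tilde F)=\ell^{-1}\int\Xi\,d\tilde P$$
for every nondecreasing, right-continuous $\tilde F$ with values in $[0,1]$, including $F$.

**Theorem 1 (Lower bound for every basis).** Let Assumption 1 hold. For all $J\ge1$ and $p\ge C\log(2J)$, there is $F\in\mathcal D_2(p,L_0)$ such that every $\tilde F\in\mathcal O_J$ satisfies:

(i) $\mathbb E\log\{f(Y\mid X)/\tilde f(Y\mid X)\}\ge c$;

(ii) $\mathbb E|\tilde U-U|\ge c/J$;

(iii) $\rho_C-\rho(\tilde F)\ge c/J$ under some regular extension, which may depend on $\tilde F$.

WFW train the child's model on $(Y,X)$ alone, so its limit cannot react to the extension in (iii). Part (i) shows that a small constant excess log loss can require a width exponential in $p$.

**Proposition 1 (Sharpness).** Let Assumption 1 hold and let $F\in\mathcal D_d(p,L)$.

(i) With a fixed linear spline basis, some $\tilde F\in\mathcal O_J$ has $\mathbb E|\tilde U-U|\le L/J$. Its slope bias is at most $6L/J$ under every copula.

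(ii) $F\in\mathcal O_{2^p}$.

(iii) If $\Lambda=\Phi$ and $d=1$, then $F\in\mathcal O_{2p+1}$.

(iv) If $\Lambda=\Phi$ and the weights in (3) may have either sign, then width $2r$ represents $F$ exactly.

Consequently, for fixed $L\ge L_0$ and $p\ge C\log(2J)$,
$$\sup_{F\in\mathcal D_2(p,L)}\ \inf_{\tilde F\in\mathcal O_J}\ \sup_{\text{regular extensions}}|\rho(\tilde F)-\rho_C|\ \asymp\ \frac1J.$$
Parts (ii) and (iii) show that logarithmically many covariates and pairwise interactions are needed. Part (iv) identifies the sign constraint as the cause. Without it, width $O(\log^2 2J)$ is exact for the example.

In the next result, one joint law serves for all models at once.

**Theorem 2 (Wrong sign under a likelihood benchmark).** Let Assumption 1 hold. For all $J\ge1$ and $p\ge C\log(2J)$, there are $F\in\mathcal D_4(p,L_0)$ and a regular extension with $c/J\le\rho_C\le C/J$ that have the following property. Every $\tilde F\in\mathcal O_J$ with
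$$\mathbb E\log\tilde f(Y\mid X)\ \ge\ \mathbb E\log\phi(Y)-c\tag{7}$$
satisfies $\rho(\tilde F)\le-c/J$.

Condition (7) asks only that the model fit almost as well as a standard normal that ignores the covariates. That normal belongs to $\mathcal O_1$. So (7) holds for every model that comes within $c$ of maximizing the expected log-likelihood over $\mathcal O_J$.

For the particular basis of WFW, the bias can be larger.

**Proposition 2 (Bernstein basis).** Let $\Lambda=\Phi$, and use the basis (4). There is a law in $\mathcal D_0(p,L_0)$, with a regular extension, under which
$$\rho_C-\rho(\tilde F)\ge\frac{c}{1+\sqrt J/s}$$
for every such model satisfying $\mathbb E\sup_y|\tilde F(y\mid X)-F(y\mid X)|\le c$.

Finally, let $\hat\rho_C$ be the cross-fitted least-squares slope in Algorithm 1 of WFW. It is computed from $n$ independent observations and a fixed number of balanced folds.

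**Assumption 2.** The estimated parental ranks lie in $[0,1]$ and satisfy $n^{-1}\sum_i|\hat V_i-V_i|=O_p(n^{-1/2})$.

Under a regular extension, the empirical ranks of $W$ satisfy this assumption.

**Corollary 1 (Estimation).** Let Assumptions 1 and 2 hold.

(i) Let $J_n=o(\sqrt n)$, and take the laws of Theorem 2 with $p=\lceil C\log(2J_n)\rceil$. Suppose that, with probability tending to one, every fold-specific fit lies in $\mathcal O_{J_n}$ and satisfies (7). Then
$$\mathbb P(\hat\rho_C<0<\rho_C)\to1,\qquad\sqrt n(\rho_C-\hat\rho_C)\xrightarrow{p}\infty.$$

(ii) On the same laws, probit DR with four-way interactions, fitted by least squares at each threshold, gives $\hat\rho_C-\rho_C=O_p(n^{-1/2}\log^{5/2}n)$.

(iii) Let $J_n=o(n)$ and fix $s$. Under the laws of Proposition 2, Bernstein fits that meet its accuracy condition with probability tending to one give $\sqrt n(\rho_C-\hat\rho_C)\xrightarrow{p}\infty$.

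In (i), the basis may be learned or randomized. In (i) and (iii), any confidence interval that contains $\hat\rho_C$ and has length $O_p(n^{-1/2})$ has coverage tending to zero.

## 5 Conclusion

Monotonicity through ordered coefficients has a cost that no network removes. On the classes studied here, replacing Bernstein polynomials by splines improves the worst-case bias from at least order $J^{-1/2}$ to order $J^{-1}$. No basis improves it further, even when DR is correctly specified with polylogarithmically many regressors.

These are worst-case results. The examples depend on $J$, their densities oscillate rapidly, and the constants are not calibrated for practical widths. They do not contradict the theorems of WFW, which assume correct specification. The bounds concern the number of basis functions, not the number of parameters, and DR still uses many thresholds. They do not cover bases that move with $x$, or corrected moment conditions such as those of Escanciano and Gazzei (2026). We do not know whether Theorem 2 holds with pairwise interactions and $O(\log 2J)$ covariates.

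## Appendix

### Proof of Lemma 1

Let $p_0=\lceil A\log N\rceil$, with $A$ chosen below. Draw the $a_i$ independently from $N(0,I_{p_0}/p_0)$ and pad them with zeros. For each $x$, the $z_i(x)$ are independent standard normals. We show that all the properties hold with probability tending to one.

*Part (a).* By (5) and Lipschitz continuity, there is $\eta\in(0,1)$ such that
$$\mathbb E\psi(\xi+\sigma G)\le\varepsilon/4\qquad\text{for all }\xi\text{ and all }\sigma^2\in[1-\eta,1].$$
Put $2\kappa=\min(\varepsilon^2/32,\eta/8)$ and $u=\lfloor\eta p_0/4\rfloor$. Choose $A$ so that $\kappa u\ge2\log N$ for all $N\ge2$.

Let $x$ be uniform on $\{-1,1\}^{p_0}$, and let $Q$ be an orthogonal projection of rank at most $u$. With $\mathbf g$ a standard normal vector,
$$\mathbb E_xe^{\|Qx\|^2/4}=\mathbb E_{\mathbf g}\mathbb E_xe^{\langle Q\mathbf g,x\rangle/\sqrt2}\le\mathbb E_{\mathbf g}e^{\|Q\mathbf g\|^2/4}\le2^{u/2}.$$
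Therefore
$$\mathbb P_x(\|Qx\|^2>\eta p_0)\le e^{-\eta p_0/8}.\tag{A1}$$

Fix $S$ with $1\le k=|S|\le p_0$. Call $x$ *exceptional for $S$* if $k^{-1}\sum_{i\in S}\psi(z_i(x))>\varepsilon/2$. Let $e(S)$ be the $\nu$-measure of such points.

Draw $x_1,\dots,x_u$ independently and uniformly from $\{-1,1\}^{p_0}$. At step $l$, condition on the earlier points and on the values of $z_i$, $i\in S$, at those points. Let $Q$ project onto their span. Given also $x_l$, the variables $z_i(x_l)$, $i\in S$, are independent normals with some means and common variance $1-\|Qx_l\|^2/p_0$. By (A1) and Hoeffding's inequality, the conditional probability that $x_l$ is exceptional is at most
$$e^{-\eta p_0/8}+e^{-k\varepsilon^2/32}\le2e^{-2\kappa k}.$$

The probability that all $u$ points are exceptional equals $\mathbb E[e(S)^u]$. Hence $\mathbb E[e(S)^u]\le(2e^{-2\kappa k})^u$, and Markov's inequality gives
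$$\mathbb P\{e(S)>2e^{-\kappa k}\}\le e^{-\kappa ku}\le N^{-2k}.$$
There are at most $N^k$ sets of size $k$. So, with probability at least $1-2/N$, we have $e(S)\le2e^{-\kappa|S|}$ whenever $1\le|S|\le p_0$.

Now suppose the average over $S\times D$ exceeds $\varepsilon$. By averaging, the same holds over $S'\times D$ for some $S'\subset S$ of size $\min(|S|,p_0)$. Since $\psi\le1$, at least a fraction $\varepsilon/2$ of $D$ is exceptional for $S'$. Thus $\nu(D)\le(4/\varepsilon)e^{-\kappa\min(|S|,p_0)}$. Part (a) follows because $e^{-\kappa p_0}\le1/N$.

*Parts (b) and (c).* From (6),
$$\sup_y|T(y,x)-y|\le\frac1N\max_{k\le N}\Big|\sum_{i\le k}\{M(z_i(x))-1\}\Big|.$$
The summands are independent and centered, with moments of every order. Doob's and Rosenthal's inequalities show that the right side exceeds $N^{-1/3}$ with probability at most $C_qN^{-q/6}$, for each $q\ge2$. Only $2^{p_0}\le2N^A$ values of $x$ matter. Taking $q>6A$ proves the first claim in (b).

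For any function $v$ of polynomial growth, the variables $\mathbb E_Xv(z_i(X))$ are independent. Each has mean $\mathbb Ev(G)$ and variance at most $\mathbb Ev(G)^2$. Chebyshev's inequality therefore applies to their averages with bounded weights. Taking $v=g$ gives the second claim in (c).

On $C_i$ we have $f^2/\phi\le C\{1+M(z_i)\}^2$. Outside $(0,1]$ we have $f=\phi(y+\xi)$ with $|\xi|\le1$, and $\int\phi(y+\xi)^2/\phi(y)\,dy=e^{\xi^2}$. Taking $v=(1+M)^2$ gives (2) with an absolute constant $L_0$.

Finally, $\phi(T)=\phi(i/N)+O(N^{-1/3})$ on $C_i$, and $\int_0^1\partial_yT\,dy\le2$. Hence
$$\int\Psi\,dP=\frac1N\sum_i\phi(i/N)\,\mathbb E_X\big[b_1\psi(z_i)+b_2\psi(z_i)\{M(z_i)-1\}\big]+O(N^{-1/3}),$$
which converges in probability to $\gamma$. ∎

### Proof of Lemma 2

*Step 1: removing the link.* By Assumption 1, there is $\eta\in(0,\varepsilon/2]$ such that $\Lambda'\circ\Lambda^{-1}$ varies by a factor of at most $1+\varepsilon$ on every subinterval of $[\varepsilon/2,1-\varepsilon/2]$ of length at most $\eta$.

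Take an integer $H\ge1/(\eta\varepsilon)$, and let $K$ be a multiple of $H$. Split $(0,1]$ into $H$ equal blocks, each a union of cells. For each $x$, classify a block $Q=(y_0,y_1]$ as follows.

- It is *heavy* if $\tilde F(y_1\mid x)-\tilde F(y_0\mid x)>\eta$.
- It is *extreme* if it is not heavy, and $\tilde F(y_1\mid x)<\varepsilon$ or $\tilde F(y_0\mid x)>1-\varepsilon$.
- It is *regular* otherwise.

There are at most $1/\eta$ heavy blocks for each $x$. They therefore form a set $B_0$ with $|B_0|\le\varepsilon$. Let $\mu_0$ be the restriction of $\tilde P$ to $B_0$. The extreme blocks have $\tilde P$-mass at most $2\varepsilon$.

On a regular block, let $\lambda_Q(x)$ be the minimum of $\Lambda'$ over $[\tilde T(y_0,x),\tilde T(y_1,x)]$. On other blocks, set $\lambda_Q(x)=0$. The mean value theorem, applied to each subinterval of a regular block, gives
$$\lambda_Q(x)\,\tilde T(dy,x)\le\tilde F(dy\mid x)\le(1+\varepsilon)\lambda_Q(x)\,\tilde T(dy,x)$$
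as measures on that block. Consequently, on $(0,1]\times\mathcal X$,
$$\tilde P=\mu_0+\sum_{Q,j}\Pi_{Qj}+\tau,\qquad \Pi_{Qj}(dy,dx)=\mathbb I_Q(y)I_j(dy)\cdot\lambda_Q(x)\Delta_j(x)\nu(dx).\tag{A2}$$
Here $\tau\ge0$ has mass at most $3\varepsilon$. The $HJ$ product measures $\Pi_{Qj}$ are nonnegative because the weights are.

*Step 2: one product measure.* Consider $\Pi=\alpha(dy)\beta(x)\nu(dx)$, and put $\alpha_i=\int b(Ny-i+1)\,\alpha(dy)$. Then
$$\alpha_i\beta(x)=\int_0^\infty\!\!\int_0^\infty\mathbb I\{i\in S_s\}\,\mathbb I\{x\in D_t\}\,ds\,dt,\qquad S_s=\{i:\alpha_i>s\},\quad D_t=\{x:\beta(x)>t\}.$$
Call $(s,t)$ *bad* if $S_s\times D_t$ is nonempty and $\psi(z_i(x))$ has average above $\varepsilon$ on it. Let $\theta(i,x)$ be the fraction of the double integral that comes from bad pairs, with $0/0=0$. Define $\mu_\Pi=\theta(i,x)\Pi$ on $C_i\times\{x\}$. Writing $\|\cdot\|$ for total mass,
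$$\int\Psi\,d(\Pi-\mu_\Pi)=\iint_{\text{not bad}}\sum_{i\in S_s}\int_{D_t}\psi(z_i)\,d\nu\,ds\,dt\le\varepsilon\sum_i\alpha_i\int\beta\,d\nu\le\varepsilon\|\Pi\|.\tag{A3}$$

The measure $\mu_\Pi$ is concentrated on the union $B_\Pi$ of the sets $C_i\times D_t$ with $i\in S_s$ and $(s,t)$ bad. Order the cells by decreasing $\alpha_i$. If the $k$th cell belongs to $S_s$, then $|S_s|\ge k$. The sets $D_t$ are nested and finite in number. So the section of $B_\Pi$ over the $k$th cell is either empty or a single $D_t$, paired with a set $S_s$ of size at least $k$. Lemma 1(a) gives
$$|B_\Pi|\le\frac1N\sum_{k=1}^N\frac4\varepsilon\big(e^{-\kappa k}+N^{-1}\big)\le\frac{4(1+1/\kappa)}{\varepsilon N}.$$

*Step 3: summing.* Let $B$ be the union of $B_0$ and all the $B_{\Pi_{Qj}}$, and let $\mu=\mu_0+\sum_{Q,j}\mu_{\Pi_{Qj}}$. If $K\ge4H(1+1/\kappa)/\varepsilon^2$, then $|B|\le2\varepsilon$. Since $\Psi$ vanishes outside $(0,1]$, (A2) and (A3) give $\int\Psi\,d(\tilde P-\mu)\le4\varepsilon$. ∎

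### Proof of Lemma 3

Put $h=-\partial_y\Xi/(12\ell f)$. Then $|h|\le1/12$ and $\mathbb E[h(Y,X)\mid X]=0$. Given $(Y,X)$, draw $V$ with density $1+6h(Y,X)(2v-1)$ on $(0,1)$, and set $W=\Phi^{-1}(V)$.

This is a regular extension, and $\mathbb E[V-\frac12\mid Y,X]=h(Y,X)$. Integration by parts gives
$$\rho(\tilde F)=-\ell^{-1}\,\mathbb E\int\tilde F(y\mid X)\,\partial_y\Xi(y,X)\,dy=\ell^{-1}\int\Xi\,d\tilde P.\qquad∎$$

### Proof of Theorem 1

Use the quadratic profile and $N=KJ$, with $\varepsilon$ chosen below. The requirement on $p$ in Lemma 1 follows from $p\ge C\log(2J)$.

Given $\tilde F$, take $B$ and $\mu$ from Lemma 2. By (2) and the Cauchy–Schwarz inequality,
$$P(B)\le\sqrt{2L_0\varepsilon}.\tag{A4}$$
Let $b_N(y)=\sum_ib(Ny-i+1)$ and $\Xi=\Psi-b_N\mathbb I_B$. Since $\Psi\le b_N$, and $\mu\le\tilde P$ is concentrated on $B$,
$$\int\Xi\,d\tilde P\le\int\Psi\,d(\tilde P-\mu)\le4\varepsilon.$$
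On the other hand, $\int\Xi\,dP\ge\gamma-\varepsilon-\sqrt{2L_0\varepsilon}$. Fix $\varepsilon$ so small that these bounds give
$$\int\Xi\,d(P-\tilde P)\ge\gamma/2.$$

As $|\Xi|\le1$, the total variation distance between $P$ and $\tilde P$ is at least $\gamma/4$. Pinsker's inequality proves (i).

The function $\Xi$ is smooth in $y$, because $b_N$ vanishes near the cell boundaries. It is supported in $(0,1]$, where $f\ge\phi(2)/2$. Hence $|\partial_y\Xi|\le CNf$, and Lemma 3 proves (iii). Part (ii) follows from (1). ∎

### Proof of Proposition 1

(i) The case $J=1$ is trivial, since $L\ge1$. Otherwise, split the line into intervals $E_1,\dots,E_J$ of normal probability $1/J$, and put $I_j(y)=\int_0^y\mathbb I_{E_j}(t)\,dt$. Choose the weights so that $\tilde F=F$ at the $J-1$ knots, with weight one on the two outer intervals.

Let $P_j(x)=\int_{E_j}f(y\mid x)\,dy$. If $Y\in E_j$, then $|\tilde U-U|\le P_j(X)$. Also $P_j^2\le J^{-1}\int_{E_j}f^2/\phi$, by Cauchy–Schwarz. Thus $\mathbb E|\tilde U-U|\le\mathbb E\sum_jP_j(X)^2\le L/J$. Now apply (1).

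(ii) Use one basis function $\Lambda^{-1}(F(\cdot\mid x))$ for each $x$, with indicator weights.

(iii) Each $\beta_A(y)=\mathbb E[\Phi^{-1}(F(y\mid X))\prod_{l\in A}X_l]$ is continuously differentiable. Monotonicity for all $x$ implies $\beta_\emptyset'\ge\sum_l|\beta_l'|$. Moreover,
$$\beta_\emptyset'+\sum_l\beta_l'x_l=\Big(\beta_\emptyset'-\sum_l|\beta_l'|\Big)+\sum_l\big\{(\beta_l')_+(1+x_l)+(\beta_l')_-(1-x_l)\big\}.$$
Integrating in $y$ gives (3) with width $2p+1$.

(iv) Write each $\beta_A$ as a difference of two nondecreasing functions. ∎

### Proof of Theorem 2

Use the quartic profile and $N=KJ$, with $K$ so large that $2N^{-1/3}\le\varepsilon$. Take the constant in (7) to be at most $\gamma/100$. Let $\tilde F$ satisfy (7), and take $B$ and $\mu$ from Lemma 2. Functions inside expectations are evaluated at $(Y,X)$.

*Step 1: the true likelihood ratio.* On $C_i$,
$$\partial_yT=1+\Psi+b_NM(z_i)\mathbb I\{|z_i|>R\},\qquad b_N\le\tfrac12\le1+\Psi,\qquad f\le1+M(z_i).$$
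Outside $(0,1]$, $\partial_yT=1+\Psi=1$. By Lemma 1(c),
$$\mathbb E\log\frac{\partial_yT}{1+\Psi}\le\frac1N\sum_i\mathbb Eg(z_i(X))\le\zeta+\varepsilon.$$
Also, $T(Y,X)$ is standard normal and lies within $N^{-1/3}$ of $Y$. Hence $\mathbb E\log\{\phi(T)/\phi(Y)\}\le\varepsilon$. Since $f=\phi(T)\partial_yT$ and $\zeta\le\gamma/100$, condition (7) yields
$$\mathbb E\log\frac{\tilde f(1+\Psi)}{f}\ge-\frac\gamma{50}-2\varepsilon.\tag{A5}$$

*Step 2: a good fit puts little mass on $\mu$.* Let $q=(1+\Psi)(\mathbb I_{B^c}+\varepsilon\mathbb I_B)$. Using $\log t\le t-1$, and then Lemma 2,
$$\mathbb E\log\frac{\tilde fq}{f}\le\int q\,d\tilde P-1\le\int(1+\Psi)\,d(\tilde P-\mu)+2\varepsilon-1\le6\varepsilon-\|\mu\|.$$
The left side equals the left side of (A5) minus $P(B)\log(1/\varepsilon)$. With (A4), this gives
$$\|\mu\|\le\frac\gamma{50}+8\varepsilon+\sqrt{2L_0\varepsilon}\,\log(1/\varepsilon).$$
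For a small enough fixed $\varepsilon\le\gamma/4$, we conclude that
$$\int\Psi\,d\tilde P\le4\varepsilon+\|\mu\|\le\gamma/20.\tag{A6}$$

*Step 3: the sign.* We have $\gamma\le1/2$ and $1+\Psi\le3/2$, so (A5) gives $\mathbb E\log(f/\tilde f)\le1$. Since $\mathbb E\log\{U(1-U)\}=-2$, Jensen's inequality gives
$$\log\int F(1-F)\,d\tilde P\ge\mathbb E\log\frac{F(1-F)\tilde f}{f}\ge-3.$$

Set $\Xi=\Psi-3\gamma F(1-F)$, which does not depend on $\tilde F$. By (A6) and Lemma 1(c),
$$\int\Xi\,d\tilde P\le\frac\gamma{20}-3e^{-3}\gamma\le-0.09\,\gamma,\qquad \frac\gamma4\le\int\Xi\,dP=\int\Psi\,dP-\frac\gamma2\le\gamma.$$
Finally, $|\partial_y\Xi|\le CNf$. Lemma 3 with $\ell=CN$ completes the proof. ∎

### Proof of Proposition 2

Put $N=\lceil2+\sqrt{J+1}/s\rceil$ and $\delta=1/(2N)$. Let $F=\Phi(T)$, where $T(y)=y+\sin(2\pi Ny)/(4\pi N)$. This law satisfies (2), after enlarging $L_0$ if necessary. Define
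$$v(y)=\sum_{i=1}^{N-1}b(3Ny-3i+\tfrac12),\qquad\Psi_0(y)=v(y)-\tfrac23\{v(y-\delta)+v(y+\delta)\}.$$
The function $\Psi_0$ is supported in $(0,1)$. On the support of $v$ we have $T'(y)\ge5/4$ and $T'(y\pm\delta)\le3/4$. Hence
$$\int\Psi_0\,dT\ge\tfrac14\int v\ge b_1/24.$$

For the basis (4), $I_j'$ is proportional to $u^j(1-u)^{J+1-j}$. Therefore $(\log I_j')''\ge-(J+1)/(4s^2)$. The arithmetic–geometric mean inequality gives
$$\tfrac23\{I_j'(y-\delta)+I_j'(y+\delta)\}\ge\tfrac43e^{-(J+1)\delta^2/(8s^2)}I_j'(y)\ge I_j'(y).$$
Thus $\int\Psi_0\,d\tilde T(\cdot,x)\le0$ for every $x$.

Let $\Xi=\Psi_0/\phi(T)$ and $d(x)=\sup_y|\tilde F(y\mid x)-F(y)|$. If $d(x)\le\Phi(-2)/2$, then on $[0,1]$ we have $|\tilde T|\le C$ and $|\phi(\tilde T)/\phi(T)-1|\le Cd(x)$. It follows that $\int\Xi\,d\tilde F(\cdot\mid x)\le Cd(x)$. For other $x$, the same bound holds because $\Xi$ is bounded. Therefore
$$\int\Xi\,d(P-\tilde P)\ge b_1/24-C\,\mathbb Ed(X).$$
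Apply Lemma 3 with $\ell=CN$. ∎

### Proof of Corollary 1

By Assumption 2, the denominator of $\hat\rho_C$, divided by $n$, is $1/12+O_p(n^{-1/2})$. The numerator, divided by $n$, is $n^{-1}\sum_i\hat U_i(V_i-\frac12)+O_p(n^{-1/2})$.

Given the training data for fold $k$, the $n_k$ summands in that fold are independent and bounded. Their mean is $\rho(\hat F^{(-k)})/12$. Chebyshev's inequality gives
$$\hat\rho_C=\sum_k\frac{n_k}{n}\,\rho(\hat F^{(-k)})+O_p(n^{-1/2}).\tag{A7}$$
Parts (i) and (iii) follow from Theorem 2 and Proposition 2.

For (ii), at each $y$ regress $\mathbb I\{Y\le y\}$ by least squares over the closure, in $[0,1]^{\mathcal X}$, of the probit functions with four-way interactions. This class contains $F(y\mid\cdot)$. Its subgraphs have VC dimension at most $r+1$, where $r=O(\log^4n)$. Taking the closure does not increase this dimension, because any shattering can be made strict.

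We use Theorem 11.5 of Györfi et al. (2002). For responses and functions with values in $[0,1]$, it implies that least squares over a correctly specified class, whose subgraphs have VC dimension $D\ge1$, has expected squared $L^2$ error at most $CD\log n/n$. Apply this at each $y$, and use Cauchy–Schwarz with (2):
$$\mathbb E\int|\hat F-F|\,dP\le\Big(L_0\,\mathbb E\iint(\hat F-F)^2\phi\,dy\,d\nu\Big)^{1/2}\le C\sqrt{r\log n/n}.$$
Neither (1) nor (A7) requires $\hat F$ to be monotone, so together they prove (ii). ∎
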